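# Maximal Lifetime Scheduling for Sensors on a Line Is as Hard as Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**—Liu, Wan, and Jia compute the maximal lifetime of a surveillance system with $k$ sensors to one target by a linear program that resembles a single-commodity flow problem. This paper shows that their program can encode every linear program, even when the sensors lie on a line and differ only in position and energy reserve. We assume that sending one unit of data over a distance $d$ costs $d^\alpha$, for a fixed $\alpha>0$, and that receiving it has a fixed positive cost. Given a linear system of size $N$ with bounded variables, we construct $O(N)$ sensors whose maximal lifetime equals 1 exactly when the system is solvable. The optimal routings then form an affine copy of its solution set. The construction has three steps: 1) laying out the sensors, 2) determining dual prices that exclude all unwanted links, and 3) determining the energy reserves. For $\alpha=2$, it follows that lifetime on a line can be maximized in strongly polynomial time if and only if linear programs can be solved in strongly polynomial time. For every rational $\alpha>0$, a high-accuracy algorithm on a line gives one with the same running-time exponent for all feasible linear systems with bounded variables.

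**Index Terms**—Lifetime, scheduling, sensor network, routing, linear programming, strongly polynomial algorithm.

## 1 Introduction

The sensors of a surveillance system run on batteries, and they spend energy both on watching targets and on carrying data to a base station (BS). How long the system can operate depends on how this work is shared.

Liu, Wan, and Jia [1] found the optimal way to share it when each target needs $k$ sensors and each sensor watches one target at a time. They solve a linear program (LP), decompose its workload matrix into matchings, and build routing trees from its flows. The last two steps are combinatorial. Only the first calls a general LP solver.

It is natural to hope that this solver can be avoided. The LP has one commodity and one sink, and without power control it is a network flow problem. Network flows have strongly polynomial algorithms and almost-linear-time algorithms. The link costs also come from geometry, and some networks on a line can be solved by explicit formulas.

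We show that the lifetime problem is nevertheless as hard as linear programming itself, already on a line. Our main result, Theorem 4, is that **every polytope is affinely isomorphic to the set of optimal routings of a system of collinear sensors**. The number of sensors is linear in the size of the constraints, and near-optimal routings give near-solutions. This holds for every path loss exponent $\alpha>0$, every positive reception cost, and every $k$. It has the following consequences.

1. For $\alpha=2$, the lifetime problem on a line has a strongly polynomial algorithm if and only if linear programming has one. The latter question is the rational version of Smale's ninth problem [14].
2. For rational $\alpha>0$, suppose that a $(1-\delta)$-optimal routing on a line can be found in time $n^c\,\mathrm{polylog}(n/\delta)$. Then every feasible linear system with bounded variables can be solved to high accuracy with the same exponent $c$.
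3. For $\alpha=2$, deciding whether a given lifetime is attainable on a line is P-complete, even with data of $O(\log n)$ bits.

Our sensors all generate data at the same rate. They lie on a segment of constant length, at mutual distances $\Omega(1/n)$, but their energy reserves are unequal. The results concern exact and high-accuracy solutions. They do not limit approximation schemes whose time is polynomial in $1/\delta$.

Section 2 reviews related work, and Section 3 states the problem. Section 4 gives the construction in three parts: the layout (Section 4.1), the prices (Section 4.2), and the energy reserves (Section 4.3). Section 5 gives an example and proves the three consequences. Section 6 concludes.

## 2 Related Work

Chang and Tassiulas [2] formulated maximum lifetime routing as an LP and observed that it reduces to maximum flow when each node has a fixed transmission power. Approximation schemes [3] and distributed iterative methods [4] followed for adjustable power. Liu, Wan, and Jia [1] combined the routing constraints with the scheduling of sensors to targets. Explicit solutions for special networks on a line were studied by Giridhar and Kumar [5] and Lipiński [6].

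The closest hardness result that we know for this model is due to Bodlaender et al. [7]. They showed that energy-constrained maximum flow is strongly NP-hard when packets are indivisible, also with geometric costs. That hardness comes from integrality and does not apply to the LP.

Several classes of LPs have better algorithms than are known in general. Minimum-cost flow is solvable in strongly polynomial time [8], and in almost-linear time for polynomially bounded integer data [9]. LPs with at most two nonzero entries per column are solvable in strongly polynomial time [10].

Other classes contain all of linear programming. Itai [11] proved this for two-commodity flow, and Ding, Kyng, and Zhang [12] obtained a nearly-linear-time reduction with control of the errors. De Loera and Onn [13] represented every rational polytope as a three-way transportation polytope. Our statements are modeled on these three works. Their reductions can choose a graph or a table freely, whereas here every link is present and all link costs are determined by $n$ coordinates.

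We use two standard devices. One is to copy variables until each occurs in at most three equations. The other is to force equalities by complementary slackness. To our knowledge, the lifetime LP has not previously been shown to be as hard as general linear programming, even for arbitrary topologies.

## 3 System Model and Problem Statement

We use the following notation from [1], with the data rate normalized to 1.

- $n$, $m$ = numbers of sensors and targets.
- $k$ = number of sensors that must watch each target at all times.
- $B$ = the BS, whose energy is unlimited.
- $E_i$ = energy reserve of sensor $i$.
- $d_{ij}$ = distance between nodes $i$ and $j$. Sending one unit of data from $i$ to $j$ costs $d_{ij}^\alpha$.
- $e^S$, $e^R$ = energy for sensing and for receiving one unit of data.

Let $x_{ij}$ be the time for which sensor $i$ watches target $j$, and let $f_{ij}$ be the data sent from $i$ to $j$. The LP of [1] maximizes $L$ over nonnegative $x$ and $f$, subject to

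$$\sum_i x_{ij}=kL,\qquad \sum_j x_{ij}\le L,\qquad \sum_j x_{ij}+\sum_j f_{ji}=\sum_j f_{ij},$$

$$e^S\sum_j x_{ij}+\sum_j d_{ij}^\alpha f_{ij}+e^R\sum_j f_{ji}\le E_i .$$

A *line system* is an instance in which the sensors and the BS are distinct points of a line, $n=km$, and every sensor can watch every target and reach every node.

In a line system, the first two constraints force each sensor to watch for the whole lifetime. We therefore divide the flows by $L$. A *routing* is a vector $f\ge0$ with

$$\sum_j f_{ij}-\sum_j f_{ji}=1\quad\text{for every sensor } i. \tag{1}$$

Write $e=e^R$ and $c_{ij}=e+d_{ij}^\alpha$. By (1), the power used by sensor $i$ is

$$P_i(f)=e^S+e\sum_j f_{ji}+\sum_j d_{ij}^\alpha f_{ij}=e^S-e+\sum_j c_{ij}f_{ij}. \tag{2}$$

The lifetime of $f$ is $\min_i E_i/P_i(f)$, and $L^*$ denotes its maximum over all routings.

Throughout, $\alpha>0$, $e^R>0$, $e^S\ge0$, and $k\ge1$ are fixed, and implied constants may depend on them. In statements about computation, they are rational.

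Our input is a linear system with solution set

$$Q=\{u: Au=b,\ 0\le u\le 1\},$$

where all entries of $A$ and $b$ lie in $[-1,1]$. Its *size* $N$ is the total number of rows, columns, and nonzero entries. Introducing slack variables and scaling shows that every polytope is affinely isomorphic to such a set.

We seek a line system with $O(N)$ sensors that meets three requirements.

- **R1.** $L^*\le1$, with equality if and only if $Q\ne\emptyset$.
- **R2.** If $Q\neq\emptyset$, the set of optimal routings is the image of $Q$ under an injective affine map.
- **R3.** From any routing of lifetime at least $1-\delta$, where $0\le\delta\le1/2$, one obtains in $O(N)$ operations a vector $u$ with $0\le u\le1$ and $\|Au-b\|_\infty\le\delta N^{O(1)}$.

## 4 Our Solution

A sensor that uses up its energy exactly obeys two linear equations, one for data and one for energy. We use three kinds of such sensors.

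- A *gateway* sends only to the BS. Its energy fixes its inflow, so it imposes an equation.
- A *relay* has two outgoing links of different costs. Its inflow determines both outflows, so it multiplies a signal by a constant.
- A *splitter* has no inflow and three outgoing links. It has one degree of freedom, so it copies a variable.

A dual solution will force every routing of lifetime 1 to use up all energy and to use only the planned links.

### 4.1 Lay Out the Sensors

We first put the system in a normal form. Move $b$ to the left side as the column of a new variable fixed at 1. Then give each nonzero entry its own copy of its variable, and join consecutive copies by equations $z-z'=0$. A variable with no nonzero entry keeps one copy. The result is

$$\sum_{v=1}^s a_{hv}z_v=0\quad(h=1,\dots,r),\qquad l_v\le z_v\le1\quad(v=1,\dots,s). \tag{3}$$

Here $r,s=O(N)$, $|a_{hv}|\le1$, $l_v\in\{0,1\}$, and each variable occurs in at most three equations. The solution set of (3) is affinely isomorphic to $Q$.

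For each equation $h$, we also introduce an *auxiliary variable* $z_{s+h}$ with $l_{s+h}=-1$.

Lemma 2 below fixes positive integers $\kappa_1,\dots,\kappa_4$ and $W_0$ that depend only on $\alpha$. Put

$$W=\max\{15(s+r),\ 2r+2+k,\ W_0\},\qquad \Pi=\kappa_1W,\qquad K=\kappa_4W .$$

Multiplying all lengths by $2^j$ and all energies by $2^{j\alpha}$ gives an equivalent instance. We may therefore work in units in which

$$\kappa_3W^\alpha\le e<2^\alpha\kappa_3W^\alpha. \tag{4}$$

**Blocks.** Each of the $s+r$ variables has a block of 16 sensors. Block $v$ starts at position $15(v-1)$. It has seven relays and four *inner gateways* $G_0,\dots,G_3$, placed as in Table 1. The sensors $J_1,J_2,J_3$ are its *middle relays*.

TABLE 1. The Relays and Gateways of One Block

| Offset | 0, 1 | 2 | 3 | 5 | 6 | 8 | 9 | 11 | 12, 13 |
|---|---|---|---|---|---|---|---|---|---|
| Sensor | end relays | $G_0$ | $J_1$ | $G_1$ | $J_2$ | $G_2$ | $J_3$ | $G_3$ | end relays |

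The block also has five splitters $S_0,\dots,S_4$. The *center* of $S_t$ is at offset $3t+1/2$. Section 4.2 places $S_t$ at distance less than $1/4$ from its center.

**Stations.** For $h=0,\dots,r$, *station* $h$ consists of two *outer gateways* at positions $2W+2h$ and $2W+2h+1$. We add fewer than $k$ further outer gateways at the next integers, so that $k$ divides $n$. All outer gateways lie in $[2W,3W]$. The BS is at $\kappa_2W$, where $\kappa_2\ge4$.

Each relay is assigned to one station.

- For each nonzero $a_{hv}$, a separate middle relay of block $v$ *represents* $a_{hv}$ and is assigned to station $h$.
- The relay $J_1$ of block $s+h$ is assigned to station $h$. We call it the *reference relay* $o(h)$.
- All other relays are assigned to station 0.

**Planned links.** Each gateway sends to the BS, and each relay sends to the two gateways of its station. Within a block:

- $S_0$ sends to $G_0$ and the two left end relays.
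- $S_t$ sends to $G_{t-1}$, $J_t$, and $G_t$, for $t=1,2,3$.
- $S_4$ sends to $G_3$ and the two right end relays.

Measured from the center of a splitter, its receiving relays are at distance $1/2$ and its receiving gateways are at distance $3/2$. Every node other than the splitter and its three receivers is at distance at least $5/2$.

### 4.2 Determine the Prices

We give each sensor an energy *price* $y_i>0$ and a *potential* $\pi_i$, and we set $\pi_B=0$. The *reduced cost* of a link is

$$\sigma_{ij}=y_ic_{ij}+\pi_j-\pi_i .$$

We want it to be zero on planned links and positive on all others. The first lemma will position the splitters.

**Lemma 1.** *There is an $\varepsilon\in(0,1/4)$, depending only on $\alpha$, with the following property. Let $t_1,t_2,t_3$ be three of the four numbers $\pm1/2,\pm3/2$, and let $H>0$. Suppose that $|\beta_i-H|\le\varepsilon H$ when $|t_i|=1/2$, and $|\beta_i|\le\varepsilon H$ when $|t_i|=3/2$. Then there is a function*

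$$\Phi(t)=\mu-y|t-p|^\alpha,\qquad |p|<1/4,\quad 0<y=\Theta(H),$$

*such that $\Phi(t_i)=\beta_i$ for $i=1,2,3$, and $\Phi(t)\le-\varepsilon H$ whenever $|t|\ge5/2$.*

**Proof.** For $|p|\le1/4$, let $D(p)$ be the determinant with rows $(1,\,|t_i-p|^\alpha,\,\beta_i/H)$. Two of the $t_i$ form a pair $\pm\tau$. If every $\beta_i$ has its nominal value $H$ or $0$, then

$$D(p)=\pm\big((\tau+p)^\alpha-(\tau-p)^\alpha\big).$$

This function vanishes at 0, and its derivative is bounded away from zero on $[-1/4,1/4]$. The actual $\beta_i$ change $D$ and $D'$ by $O(\varepsilon)$. For small $\varepsilon$, therefore, $D'$ stays bounded away from zero and $D$ has a unique root $p$, with $|p|<1/4$.

At this root, the three points $(|t_i-p|^\alpha,\beta_i)$ are collinear. Choose indices with $|t_i|=1/2$ and $|t_j|=3/2$. Then

$$|t_i-p|<\tfrac34,\qquad \tfrac54<|t_j-p|<\tfrac74,\qquad \tfrac H2\le\beta_i-\beta_j\le\tfrac{3H}2 .$$

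So the line through the three points has slope $-y$ with $2^{-\alpha-1}H\le y=O(H)$. This line defines $\Phi$.

If $|t|\ge5/2$, then $|t-p|\ge9/4$, and comparison with $t_j$ gives

$$\Phi(t)\le\varepsilon H-y\big((9/4)^\alpha-(7/4)^\alpha\big).$$

This is at most $-\varepsilon H$ for small $\varepsilon$. □

**Outer gateways and relays.** An outer gateway at position $t$ gets the potential

$$\Lambda(t)=9W^2/t\in[3W,\,4.5W].$$

Consider a relay $i$ at position $p$ whose station occupies $q$ and $q+1$. Put

$$x=q-p\in(W,3W),\qquad \Delta(x)=(x+1)^\alpha-x^\alpha,\qquad \lambda=\Lambda(q)-\Lambda(q+1)\in[1,9/4].$$

We define its *gain*, price, and potential by

$$g_i=\frac{e+x^\alpha}{\Delta(x)},\qquad y_i=\frac{\lambda}{\Delta(x)},\qquad \pi_i=\Lambda(q)+\lambda g_i. \tag{5}$$

For $t\in[2W,3W]$, let $F_i(t)=\Lambda(t)+y_i(t-p)^\alpha$. Then $F_i(q)=F_i(q+1)$ and $\pi_i=y_ie+F_i(q)$. Hence, for every other node $j$,

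$$\sigma_{ij}=y_id_{ij}^\alpha+\pi_j-F_i(q). \tag{6}$$

**Lemma 2.** *Let $\varepsilon$ be as in Lemma 1. The constants $\kappa_1\ge5$, $\kappa_2\ge4$, $\kappa_3$, $\kappa_4$, and $W_0$ can be chosen, in this order, so that the following hold for every relay $i$.*

*(a) $F_i(t)-F_i(q)=\Omega(1/W)$ for every integer $t\in[2W,3W]$ other than $q$ and $q+1$.*

*(b) $F_i(q)\le\Pi-2$ and $y_id_{iB}^\alpha\ge\Pi$.*

*(c) $(\Pi+1)/\varepsilon\le\pi_i\le K$ and $g_i+1\le K$.*

*(d) Two relays of the same station differ by at least 1 in gain and in potential. If they are at distance 1, their potentials differ by at most $\varepsilon$ times either potential.*

*(e) $(\Pi+1)(\kappa_2W)^\alpha/e\le W$.*

**Proof.** (a) Let $\psi(t)=t^2(t-p)^{\alpha-1}$. Since $t-p\ge t/2$ on $[2W,3W]$,

$$(\ln\psi)'=\frac2t-\frac1{t-p}+\frac{\alpha}{t-p}\ge\frac{\alpha}{3W}.$$

By Rolle's theorem, $F_i'(t_0)=0$ for some $t_0\in(q,q+1)$. It follows that

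$$F_i'(t)=\frac{9W^2}{t^2}\left(\frac{\psi(t)}{\psi(t_0)}-1\right).$$

Thus $F_i$ decreases before $t_0$ and increases after it, and $|F_i'(t)|=\Omega(1/W)$ when $|t-t_0|\ge1/2$. Integrating from $q$ or from $q+1$ proves (a).

(b) We have $\Delta(x)=\Theta(W^{\alpha-1})$. Hence $y_i=\Theta(W^{1-\alpha})$ and $F_i(q)=O(W)$, with constants that depend only on $\alpha$. A large $\kappa_1$ gives the first inequality. Since $d_{iB}\ge(\kappa_2-1)W$, a large $\kappa_2$ then gives the second.

(c) By (4) and (5), $g_i=\Theta(\kappa_3W)$ and $g_i+1\le\pi_i=O(\kappa_3W)$. A large $\kappa_3$ gives the lower bound. Once $\kappa_3$ is fixed, a large $\kappa_4$ gives the upper bounds.

(d) Regard the gain as a function $g(x)$, and put $\rho=\Delta(x+1)/\Delta(x)$. From (5), $g(x)+1=\rho\,g(x+1)$. Thus

$$g(x+1)-g(x)=1-(\rho-1)g(x+1).$$

Cauchy's mean value theorem gives $\rho=(1+1/\xi)^{\alpha-1}$ for some $\xi\in(x,x+1)$.

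If $\alpha\le1$, then $\rho\le1$, and the difference is at least 1. If $\alpha>1$, then $\rho-1=\Theta(1/W)$, and the difference is at most $-1$ for large $\kappa_3$. In both cases $g$ is monotone on the integers of $(W,3W)$, with steps of absolute value at least 1. Since $\lambda\ge1$, the first claim follows.

Each step is also $O(\kappa_3)$ in absolute value, while every relay potential is at least $3W$. A large $W_0$ gives the second claim.

(e) By (4), it suffices that $\kappa_3\ge(\kappa_1+1)\kappa_2^\alpha$. □

**Inner gateways.** The coefficients of (3) enter here. Give each middle relay $i$ the number

$$\varphi(i)=\begin{cases}\dfrac{a_{hv}}{6Ks\,(g_i-g_{o(h)})}&\text{if } i \text{ represents } a_{hv},\\[2mm] \dfrac1{6K}&\text{if } i \text{ is a reference relay},\\[2mm] 0&\text{otherwise.}\end{cases} \tag{7}$$

By Lemma 2(d), $|\varphi(i)|\le1/(6K)$. In each block, for $t=0,\dots,3$, put

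$$M_t=1+\sum_{j=1}^t\varphi(J_j),\qquad \pi_{G_t}=\frac1{M_t}\Big(\Pi+\sum_{j=1}^t\varphi(J_j)\,\pi_{J_j}\Big). \tag{8}$$

Then $1/2\le M_t\le3/2$. By Lemma 2(c),

$$|\pi_{G_t}-\Pi|=\frac1{M_t}\Big|\sum_{j=1}^t\varphi(J_j)(\pi_{J_j}-\Pi)\Big|\le1. \tag{9}$$

Every gateway $i$, inner or outer, gets the price $y_i=\pi_i/c_{iB}$.

**Splitters.** For a splitter $i$, measure positions from its center, and let $H$ be the potential of one of its receiving relays. By (9) and Lemma 2(c) and (d), the potentials of its three receivers satisfy the hypothesis of Lemma 1.

Let $\Phi(t)=\mu-y|t-p|^\alpha$ be the resulting function. Place the splitter at $p$, and set $y_i=y$ and $\pi_i=ye+\mu$. A node $j$ at relative position $t$ then has

$$\sigma_{ij}=\pi_j-\Phi(t). \tag{10}$$

**Theorem 1.** *Every planned link has $\sigma_{ij}=0$. Every other link has $\sigma_{ij}>0$, and in fact $\sigma_{ij}=\Omega(1/W)$.*

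**Proof.** The equalities hold by construction. In particular, a splitter has a higher potential than its receivers. Thus every block sensor has potential at least $\Pi-1$, and every sensor has potential at least $3W$.

Let $(i,j)$ be an unplanned link. There are three cases.

1. *The sender is a gateway.* Then $j$ is a sensor. Since $y_i\le(\Pi+1)/e$, Lemma 2(e) gives
$$\sigma_{ij}\ge y_ie+\pi_j-\pi_i=\pi_j-y_id_{iB}^\alpha\ge3W-W.$$

2. *The sender is a relay.* We use (6). If $j$ is an outer gateway, Lemma 2(a) applies. If $j$ is a block sensor or the BS, Lemma 2(b) gives $\sigma_{ij}\ge1$.

3. *The sender is a splitter.* Then $j$ is at distance at least $5/2$ from its center. By (10) and Lemma 1, $\sigma_{ij}\ge\varepsilon H\ge1$. □

### 4.3 Determine the Energy Reserves

We first give the three links of each splitter $i$ *weights* $w_{ij}$ such that

$$\sum_j w_{ij}=0,\qquad \sum_j w_{ij}\pi_j=0. \tag{11}$$

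For $t=1,2,3$, the links from $S_t$ to $G_{t-1}$, $J_t$, and $G_t$ get the weights $M_{t-1}$, $\varphi(J_t)$, and $-M_t$. These satisfy (11) by (8).

The link $S_0\to G_0$ gets weight $-1$, and the link $S_4\to G_3$ gets weight $M_3$. By Lemma 2(d), equation (11) then determines the weights of the links to the end relays.

By Lemma 2(c) and (d), all weights have absolute value at most $2K$. The two weights entering each inner gateway cancel. Each relay $i$ has exactly one incoming planned link. We write $w_i$ for its weight and $v(i)$ for the block of $i$.

Let $\gamma=1/(8K^2)$. For $z\in\mathbb R^{s+r}$, we define a vector $f(z)$, supported on the planned links and affine in $z$.

1. *Splitters.* At $z=0$, the link $S_0\to G_0$ of block $v$ carries $\gamma$, and $S_1\to G_0$ carries $-\gamma l_v$. These two splitters divide the rest of their unit of data equally between their other two links. The remaining splitters send $1/3$ on each link. For general $z$, add $\gamma z_vw_{ij}$ to each splitter link $(i,j)$ of block $v$.

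2. *Relays.* At $z=0$, relay $i$ divides its own and its received data equally between its two links. For general $z$, add $(g_i+1)\gamma w_iz_{v(i)}$ to the link to the nearer gateway, and add $-g_i\gamma w_iz_{v(i)}$ to the other link.

3. *Gateways.* Each gateway sends its own and its received data to the BS.

Every $f(z)$ satisfies (1), although it may have negative entries. The two links entering $G_0$ in block $v$ carry

$$\gamma(1-z_v)\qquad\text{and}\qquad\gamma(z_v-l_v). \tag{12}$$

We define the energy reserves by

$$E_i=P_i(f(0)). \tag{13}$$

These are positive. At $z=0$, a relay or gateway has nonnegative inflow and sends at least one unit over distances of at least 1, so $E_i\ge1$. A splitter has $E_i\ge\frac23\,4^{-\alpha}-2^\alpha\gamma$. After increasing $W_0$ if necessary, all reserves are therefore $\Omega(1)$.

Substituting $y_ic_{ij}=\pi_i-\pi_j+\sigma_{ij}$ in (2), and using (1), gives

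$$\sum_i y_iP_i(f)=\sum_i\big(y_i(e^S-e)+\pi_i\big)+\sum_{i,j}\sigma_{ij}f_{ij}.$$

We subtract the same identity for $f(0)$, whose last sum is zero. For every routing $f$, this yields

$$\sum_i y_i\big(P_i(f)-E_i\big)=\sum_{i,j}\sigma_{ij}f_{ij}\ge0. \tag{14}$$

Some sensor therefore has $P_i(f)\ge E_i$. Hence $L^*\le1$.

For each station $h$, define the following sums over the relays assigned to it:

$$U_h(z)=\sum_i w_iz_{v(i)},\qquad V_h(z)=\sum_i g_iw_iz_{v(i)}.$$

Passing from $f(0)$ to $f(z)$ changes the inflows of its two gateways by $\gamma(U_h+V_h)$ and $-\gamma V_h$. For $h\ge1$, (7) gives

$$V_h(z)-g_{o(h)}U_h(z)=\frac1{6Ks}\sum_{v=1}^s a_{hv}z_v. \tag{15}$$

Moreover, $U_h(z)=0$ is equivalent to

$$z_{s+h}=-\frac1s\sum_{i\ne o(h)}\frac{a_{h,v(i)}\,z_{v(i)}}{g_i-g_{o(h)}}, \tag{16}$$

where $i$ ranges over the relays of station $h$.

The next two theorems pass from solutions to routings and back.

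**Theorem 2.** *Let $z_1,\dots,z_s$ solve (3), and define the auxiliary variables by (16). Then $f(z)$ is a routing of lifetime 1.*

**Proof.** By (16) and Lemma 2(d), $|z_{s+h}|\le1$. Hence the flows in (12) are nonnegative in every block.

Every other splitter link carries at least $1/3$ at $z=0$ and changes by at most $2K\gamma\le1/4$. Every relay link carries at least $1/2$ at $z=0$ and changes by at most $2K^2\gamma=1/4$. So $f(z)\ge0$.

It remains to show that $P_i(f(z))=P_i(f(0))$ for every sensor $i$.

- For a splitter, $y_ic_{ij}=\pi_i-\pi_j$ on its planned links. So (11) gives $\sum_jc_{ij}w_{ij}=0$.
- For a relay, the nearer and farther links cost $g_i\Delta(x)$ and $(g_i+1)\Delta(x)$. The two changes in power cancel.
- An inner gateway, or an outer gateway in no station, has constant inflow.
- For a station $h\ge1$, (16) gives $U_h=0$. Then (15) and (3) give $V_h=0$, so both inflows are unchanged.

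Only station 0 is left. Multiply (11) by $z_v$ and sum over all splitters of all blocks. The inner gateways cancel, so

$$\sum_i w_iz_{v(i)}=\sum_i\pi_iw_iz_{v(i)}=0,$$

where $i$ ranges over all relays.

By (5), $\pi_i$ is a nonconstant affine function of $g_i$ within each station. The contributions of station $h$ to these two sums therefore both vanish exactly when $U_h=V_h=0$. They vanish for all $h\ge1$, so they also vanish for $h=0$. □

**Theorem 3.** *Let $f$ be a routing of lifetime at least $1-\delta$, where $0\le\delta\le1/2$. In each block $v$, put $z_v=1-f_{S_0G_0}/\gamma$. Then, up to additive errors of at most $\delta N^{O(1)}$, we have $f=f(z)$, and $z$ satisfies (3) and (16).*

**Proof.** Write $X\approx Y$ when $|X-Y|\le\delta N^{O(1)}$. All costs, potentials, prices, and reserves are at most $N^{O(1)}$, and all prices are at least $N^{-O(1)}$.

By assumption, $P_i(f)-E_i\le2\delta E_i$ for every $i$. By (14) and Theorem 1, the total flow on unplanned links is $\approx0$. The left side of (14) is nonnegative, so the upper bounds on its terms also give lower bounds. Thus $P_i(f)\approx E_i$ for every $i$.

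Let $f'$ be the restriction of $f-f(0)$ to the planned links. We have shown that every sensor $i$ satisfies

$$\sum_j f'_{ij}\approx\sum_j f'_{ji},\qquad \sum_j c_{ij}f'_{ij}\approx0. \tag{17}$$

In particular, each gateway has $f'$-outflow $\approx0$ and $f'$-inflow $\approx0$.

*Splitters.* A splitter $i$ has no incoming planned link. So (17) and Theorem 1 give

$$\sum_jf'_{ij}\approx0,\qquad \sum_j\pi_jf'_{ij}\approx0.$$

Choose one of its links to a gateway, and define $\tau_i$ so that $f'_{ij}=\gamma\tau_iw_{ij}$ on that link. This is possible because the weight of that link has absolute value at least $1/2$.

By (11), the differences $f'_{ij}-\gamma\tau_iw_{ij}$ on the other two links satisfy the same two approximate equations. The potentials of those two receivers differ by at least 1. Hence both differences are $\approx0$.

*Inner gateways.* The $f'$-inflow of $G_t$ is now $\approx\gamma M_t(\tau_{S_{t+1}}-\tau_{S_t})$, and it is also $\approx0$. In block $v$ we have $\tau_{S_0}=z_v$. So all five splitters of the block have $\tau_i\approx z_v$. Thus $f\approx f(z)$ on all splitter links.

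*Relays.* Given its inflow, (17) is a system of two equations in the two outflows of a relay. Its determinant is $\Delta(x)=\Theta(W^{\alpha-1})$, and $f(z)-f(0)$ solves it exactly. Hence $f\approx f(z)$ on the relay links. By conservation, the same holds on the gateway links.

*Stations.* Both gateways of station $h$ have $f'$-inflow $\approx0$, so $U_h(z)\approx0$ and $V_h(z)\approx0$. This gives (16) and, by (15), the equations of (3), up to the stated errors.

Finally, the bounds in (3) follow up to the same errors from (12) and $f\ge0$. Each conclusion used a constant number of steps, and each step multiplied the error by at most $N^{O(1)}$. □

The complete construction is as follows.

**LineSystem Algorithm**

**Input:** a system $Au=b$, $0\le u\le1$.

**Output:** the positions and energy reserves of a line system.

1. Form (3), and place the relays, the gateways, and the BS.
2. Compute the relay gains and potentials by (5).
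3. Compute the inner gateway potentials by (7) and (8).
4. Place each splitter by Lemma 1.
5. Set the reserves by (13), and return to the original units.

**Theorem 4.** *Fix $\alpha>0$, $e^R>0$, $e^S\ge0$, and $k\ge1$. For every input of size $N$, the LineSystem algorithm gives a line system with $n=O(N)$ sensors that satisfies R1, R2, and R3. Its nodes lie in a segment of length $O(1)$, at mutual distances $\Omega(1/n)$.*

*If $\alpha=2$ and the data are rational, the algorithm takes $O(N)$ arithmetic operations. If the input entries have at most $\ell$ bits, every position and reserve is then a rational number of $O(\ell+\log N)$ bits.*

**Proof.** Equation (14) gives $L^*\le1$, and Theorem 2 gives equality when $Q\neq\emptyset$.

Conversely, apply Theorem 3 with $\delta=0$. Every routing of lifetime 1 is then $f(z)$ for a solution of (3), extended by (16). The map from solutions to routings is affine, and it is injective by (12). This proves R1 and R2.

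For R3, take the vector $z$ of Theorem 3, keep one copy of each original variable, and truncate it to $[0,1]$. The copies of a variable differ by at most $\delta N^{O(1)}$, so the required bound follows.

In the working units, the nodes lie in $[0,\kappa_2W]$ at mutual distances of at least $1/4$. By (4), one working unit has length $\Theta(1/W)$ in the original units. Since $n=\Theta(W)$, the geometric claims follow.

Finally, let $\alpha=2$. The determinant $D(p)$ in Lemma 1 is then affine in $p$, because its $p^2$ terms form a multiple of the first column. Its root is therefore rational. All entries of $f(0)$ are integer multiples of $\gamma/12$ of absolute value $O(N)$, and they are found in $O(N)$ operations in total. Each position and reserve then takes $O(1)$ operations on at most three input entries and on rationals of $O(\log N)$ bits. □

The proof uses the targets only to keep every sensor watching. Theorem 4 therefore also holds with a single target and $k=n$.

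## 5 An Example and Consequences

### 5.1 An Example

Let $\alpha=2$, and take the system

$$u_1=\tfrac12,\qquad u_{t+1}-\tfrac12u_t=0\quad(t=1,\dots,T-1).$$

Its only solution is $u_t=2^{-t}$. Theorem 4 gives $n=\Theta(T)$ sensors, described by numbers of $O(\log n)$ bits, with $L^*=1$ and a unique optimal routing. By (12), one link carries exactly $\gamma2^{-T}$ units of data.

In the schedules of [1], each sensor forwards its data to one neighbor at a time. Without buffering, a link in use then carries data at rate at least 1. Every optimal schedule of this kind must therefore use that link for a positive time of at most $2^{-\Omega(n)}$. Exact optimality can thus require exponentially fine timing, even on a line.

### 5.2 Consequences for Algorithms

An algorithm is *strongly polynomial* if its number of arithmetic operations is polynomial in the number of input numbers, and its intermediate numbers have polynomial bit length [15]. Rationals are given as pairs of integers.

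**Corollary 1.** *Let $\alpha=2$ and $e^R>0$. Optimal routings of line systems can be computed in strongly polynomial time if and only if all rational linear programs can be solved in strongly polynomial time.*

**Proof.** The lifetime problem is an LP whose coefficients take $O(n^2)$ operations to compute. This proves one direction.

For the other, LP duality and clearing of denominators reduce linear programming to a constant number of problems of the following form: find a solution of $Au=b$, $u\ge0$, with integer data, or report that there is none.

By Cramer's rule and Hadamard's inequality, a solvable system of this form has a solution whose entries are at most

$$\Gamma=\prod_h\Big(1+|b_h|+\sum_v|A_{hv}|\Big).$$

Substitute $u=\Gamma u'$, impose $u'\le1$, and scale the equations so that all entries lie in $[-1,1]$. Then apply Theorem 4. An optimal routing decides solvability by R1 and gives a solution by R3 with $\delta=0$. Every step is strongly polynomial. □

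**Corollary 2.** *Let $\alpha>0$ be rational, $e^R>0$, and $c\ge1$. Suppose that a routing of lifetime at least $(1-\delta)L^*$ can be found in time $n^c\,\mathrm{polylog}(n/\delta)$ for line systems with data of $O(\log(n/\delta))$ bits. Consider any input of size $N$ with $Q\ne\emptyset$ and entries of $O(\log(N/\eta))$ bits, where $0<\eta<1$. Then a vector $u$ with $0\le u\le1$ and $\|Au-b\|_\infty\le\eta$ can be found in time $N^c\,\mathrm{polylog}(N/\eta)$.*

**Proof.** Put $\delta=\eta N^{-C}$ for a large constant $C$. For $\alpha=2$, apply the assumed algorithm to the system of Theorem 4 and use R3.

For other $\alpha$, compute the positions and reserves to additive error $\delta N^{-C}$. Once $f(0)$ is known, each needs a constant number of arithmetic operations and $\alpha$th powers, and at most one root of a function $D$ from Lemma 1. All quantities are polynomially bounded. All divisors, distances, and the derivative $D'$ are at least inverse polynomial in absolute value. Thus $O(\log(N/\delta))$ bits of precision suffice, and bisection finds each root in $\mathrm{polylog}(N/\delta)$ time.

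For large $C$, the rounding changes each $d_{ij}^\alpha$ and each $E_i$ by a factor within $1\pm\delta$. It therefore changes the lifetime of every routing by a factor $1\pm O(\delta)$. A $(1-\delta)$-optimal routing of the rounded system has lifetime at least $1-O(\delta)$ in the exact system, and R3 applies. □

**Corollary 3.** *Let $\alpha=2$ and $e^R>0$. Deciding whether a line system has $L^*\ge1$ is P-complete under logspace reductions, even when all data have $O(\log n)$ bits.*

**Proof.** The problem is in P because it is an LP.

For hardness, we use the standard linear encoding of the circuit value problem [16]. Give each gate a variable in $[0,1]$, fix the inputs, and require the output to be 1. A NOT gate is expressed by $u=1-u'$. An AND gate is expressed by $u\le u'$, $u\le u''$, and $u\ge u'+u''-1$.

Adding slack variables in $[0,1]$ gives an input with entries $0,\pm1$. It is solvable exactly when the circuit outputs 1.

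The LineSystem algorithm processes this input using only counting, summation, and a constant number of operations per output on numbers of $O(\log N)$ bits. It therefore runs in logarithmic space, and R1 completes the proof. □

## 6 Conclusions

When transmission costs do not depend on distance, the lifetime LP is a network flow problem. We have shown that, with any positive path loss exponent and any positive reception cost, it can represent every polytope, already for sensors on a line. The representation has linear size and is stable under small errors. A fast high-accuracy method for the first step of Liu, Wan, and Jia would therefore apply to all feasible linear systems with bounded variables. For $\alpha=2$, a strongly polynomial method would apply to all linear programs.

The construction uses both the positive reception cost and the freedom to choose unequal energy reserves. We leave open whether the problem becomes easier when reception is free, or when all reserves are equal.
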